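# Information-Theoretic Limits of Learning from Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained only on mislabeled adversarial examples can classify clean inputs correctly. Kumano, Kera, and Yamasaki explained this for nearly orthogonal data and uniformly random target labels. We ask how far their assumptions can be relaxed, and prove lower bounds that hold for every learning algorithm. We construct two nearly orthogonal datasets that tie the same feature to opposite classes, yet produce exactly the same adversarial dataset when the labels are flipped. We then determine the minimax sample complexity, up to absolute constants, for every flip probability $\pi\ge1/2$. Let $\kappa$ bound the ratio of a test input's largest inner product with a natural sample to its inner product with the perturbation. The sample complexity is of order $\kappa^2$ at $\pi=1/2$, of order $(\pi/(1-\pi))^{\kappa/2}$ for each fixed $\pi\in(1/2,1)$, and infinite at $\pi=1$ once $\kappa\ge2$. Finally, we show that sparse and $L_\infty$ perturbations can leave every learner near chance level even on exactly orthogonal data.

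## 1 Introduction

Adversarial perturbations (Szegedy et al., 2014) look like noise, but one can learn from them. Ilyas et al. (2019) demonstrated this with the following procedure.

> **Definition 1.1** (Learning from perturbations; made precise in Section 3.1). A *teacher* is trained on $\{(x_n,y_n)\}_{n=1}^N$. Each $x_n\in\mathbb R^d$ receives a target label $t_n$ and is perturbed so that the teacher's output moves toward $t_n$. A *student* sees only the perturbed samples and their targets, and is tested on clean inputs.

Kumano et al. (2024a) gave the first theory of this procedure for neural networks. Their agreement theorem for natural samples (their Theorem 4.2) has three restrictions: inner products between samples are $O(d/N)$, the perturbation norm is $O(\sqrt{d/N})$, and the targets are uniformly random. They list the first two among their main limitations. The third also matters. Uniform binary targets are correct half of the time, whereas the most surprising version of the experiment makes every label wrong. They treat that version only under an extra assumption on the features used by the teacher.

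For uniform targets, orthogonality can be dropped, because the natural samples average out (Kumano et al., 2024b). One might hope that a better analysis, or a better student, would do the same for other targets. We show that this is impossible. Our contributions are as follows.

- **Flipped labels.** Two datasets with opposite labeling rules can yield identical adversarial datasets. This happens already at inner products $O(d/N)$ and perturbation norm $O(\sqrt{d/N})$. We find the exact threshold at which the teacher's prediction stops being recoverable.
- **Random labels.** We find the minimax sample complexity for every flip probability $\pi\in[1/2,1)$. Any fixed bias toward wrong labels changes it from quadratic to exponential.
- **Other perturbations.** Even exact orthogonality does not make $L_\infty$ perturbations, or perturbations of $o(d)$ pixels, sufficient for learning.

All lower bounds use the teacher network, training method, and attacks of Kumano et al. (2024a), with any even width and any initialization.

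## 2 Related Work

Ilyas et al. (2019) took the success of their experiment as evidence that perturbations contain class features. Kumano et al. (2024a) supported this by writing perturbations as weighted sums of training samples. Kumano et al. (2024b) extended the theory to wide networks and arbitrary data. With uniform targets, their sufficient condition contains a term from the natural samples that decays like $1/\sqrt N$. Our upper bound at $\pi=1/2$ reflects the same averaging, and we do not claim that case as new.

Nakkiran (2019) designed attacks from which a standard student fails to learn. Li et al. (2023) observed that non-robust features transfer poorly to self-supervised learning. These are failures of particular students. To our knowledge, no lower bound for arbitrary students was known.

Making two corrupted datasets look alike is the classical route to lower bounds under malicious noise (Kearns & Li, 1993). Here the corruption cannot be chosen freely, since it is the gradient of a network trained on the very data that it must hide. We control it with a few samples that tilt the decision boundary, in the sense of Tanay & Griffin (2016). Our sampling weights are a tapered form of the geometric mechanism of differential privacy (Ghosh et al., 2009). Our upper bound reduces to the biased-sign model of Rosenbaum (1987), and it borrows from Howard & Pimentel (2021) the idea of comparing tail counts at all thresholds at once.

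## 3 Preliminary

### 3.1 Settings

**Notations.** For a dataset $\{(x_n,y_n)\}_{n=1}^N\subset\mathbb R^d\times\{\pm1\}$, put $s_n:=y_nx_n$ and $p_{\max}:=\max_{n\ne k}|\langle x_n,x_k\rangle|$. The dataset is *separable* if some vector has positive inner product with every $s_n$. The standard basis is $e_1,\dots,e_d$.

**Network and Training.** As in Kumano et al. (2024a), the network is
$$f(x;W):=\sum_{i=1}^m a_i\,\phi(\langle w_i,x\rangle),\qquad \phi(u):=\max(u,\gamma u),\quad 0<\gamma<1 .$$
Half of the fixed weights $a_i$ equal $1/\sqrt m$ and the rest equal $-1/\sqrt m$. The matrix $W$ follows gradient flow on the average exponential or logistic loss. The teacher $f$ is the limit in direction as training time tends to infinity, scaled as in Theorem 3.1.

**Learning from Adversarial Perturbations.** A separable dataset, together with its teacher, is *admissible* if $\operatorname{sgn}f(z)=\operatorname{sgn}\langle q,z\rangle$ for some unit vector $q$ and all $z$. The geometry-inspired $L_2$ attack with budget $\epsilon>0$ is
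$$x_n^{\rm adv}:=x_n+\epsilon t_nq .$$
Independently for each $n$, the target is $t_n=-y_n$ with probability $\pi$, and $t_n=y_n$ otherwise. Thus $\pi=1/2$ gives uniform targets and $\pi=1$ gives flipped labels.

A student is any algorithm, possibly randomized, that maps $\{(x_n^{\rm adv},t_n)\}_{n=1}^N$ and a test input $z$ to a label. In our lower bounds, it may know all parameters and the list of candidate datasets or distributions.

**Interference.** The quantity $t_n\langle x_n^{\rm adv},z\rangle$ is the sum of the signal $\epsilon\langle q,z\rangle$ and the term $t_n\langle x_n,z\rangle$. We measure the difficulty of $z$ by its *interference*
$$\kappa(z):=\frac{\max_n|\langle x_n,z\rangle|}{\epsilon\,|\langle q,z\rangle|},$$
with $\kappa(z):=\infty$ if $\langle q,z\rangle=0$.

### 3.2 Decision Boundary of the Teacher

> **Theorem 3.1** (Lyu & Li, 2020; Ji & Telgarsky, 2020; see Frei et al., 2023, Section 3). Suppose that the loss falls below $(\ln2)/N$ at some time. Then gradient flow converges in direction to a matrix $W$ such that $y_nf(x_n;W)\ge1$ for all $n$ and
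> $$w_i=a_i\sum_n\lambda_n\phi'_{in}s_n .\tag{1}$$
> Here $\lambda_n\ge0$, and $\lambda_n=0$ unless $y_nf(x_n;W)=1$. The number $\phi'_{in}\in[\gamma,1]$ is a subgradient of $\phi$ at $\langle w_i,x_n\rangle$.

Appendix A derives the following consequences.

> **Lemma 3.2** (Form of the teacher). Let the dataset be separable.
>
> (a) Theorem 3.1 applies from every initialization. If the dataset is admissible, then $q$ is a nonnegative combination of the $s_n$.
>
> (b) Suppose that $\langle s_n,s_k\rangle\ge0$ for all $n,k$. Suppose also that a unit vector $q$ and $\rho>0$ satisfy $\langle q,s_n\rangle\ge\rho$ for all $n$, and that $\rho q\in\operatorname{conv}\{s_n:y_n=y\}$ for both $y=\pm1$. Then $f(z)=\langle q,z\rangle/\rho$.
>
> (c) If the $x_n$ are mutually orthogonal with equal norms, then the dataset is admissible and $q\propto\sum_ns_n$.

Part (c) is a special case of Frei et al. (2023). Part (b) is a variant of results for positively correlated or symmetric data (Phuong & Lampert, 2021; Lyu et al., 2021; Hashimoto, 2025). The teacher in (b) is a linear function, so our $L_2$ lower bounds also hold for gradient-based attacks on the network itself.

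By (a), an admissible dataset has a *margin* $\rho:=\min\{r>0:rq\in\operatorname{conv}\{s_n\}\}$. It is a weighted average of the distances $\langle q,s_n\rangle$ to the boundary, and it agrees with the $\rho$ in (b). If the attack fools the teacher on every sample, then $\rho<\epsilon$.

## 4 Theoretical Results

### 4.1 Learning from Perturbations with Flipped Labels

We begin with $\pi=1$. The proofs are in Appendix B.

> **Theorem 4.1** (Opposite datasets with the same adversarial dataset). Let $0<\delta<1$, $d\ge N+3$, $\epsilon>2\rho>0$, and $4\lceil d/\rho^2\rceil\le\delta N$. There are datasets $\mathcal D_+,\mathcal D_-$ of size $N$ and a vector $\mu$ such that the following hold for $\sigma=\pm1$.
>
> (a) In $\mathcal D_\sigma$, we have $d\le\|x_n\|^2\le d+4\epsilon\rho$ and $p_{\max}\le4\epsilon\rho$.
>
> (b) The teacher of $\mathcal D_\sigma$ is linear with margin $\rho$, and the attack fools it on every sample.
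>
> (c) All but at most $\delta N$ samples have the form $x_n=\sigma y_n\mu+\xi_n$, where the $\xi_n$ are orthogonal to $\mu$ and to each other.
>
> (d) Let $\xi$ be any vector supported on the last $d-N-2$ coordinates. The teacher labels the test input $z=\pm\mu+\xi$ as $\pm\sigma$, and $\kappa(z)=2-\rho/\epsilon$.
>
> (e) With flipped labels, the adversarial datasets of $\mathcal D_+$ and $\mathcal D_-$ are equal, sample by sample.
>
> Hence, on any distribution of the inputs in (d), every student has expected accuracy at most $1/2$ for one of the two datasets.

The perturbations here are weighted sums of training samples, so they contain class features in the sense of Kumano et al. (2024a). The test inputs are also of the kind that their theory favors: each has a weak correlation, of the same sign, with every $s_n$. However, the class feature in the perturbation exactly cancels the class feature $\mu$ in the sample. The few samples that determine the teacher cannot be told apart from decoys that would determine the other teacher.

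The interference in (d) is the smallest at which this can happen.

> **Theorem 4.2** (Recovery below the threshold). With flipped labels, let $A_n:=t_n\langle x_n^{\rm adv},z\rangle$. For every admissible dataset with margin $\rho$ and every $z$ with $\kappa(z)<2-\rho/\epsilon$,
> $$\operatorname{sgn}\big(\max_nA_n+\min_nA_n\big)=\operatorname{sgn}f(z).$$

**Orthogonality Constraint.** Consider a successful attack and test inputs at distance at least $\rho$ from the boundary. Inner products up to $\epsilon\rho$ are harmless by Theorem 4.2, while inner products up to $4\epsilon\rho$ can defeat every student.

For fixed $\delta$, Theorem 4.1 allows $\rho=\Theta(\sqrt{d/N})$, the margin of orthogonal data. Taking $\epsilon=3\rho$ gives $p_{\max}=O(d/N)$. These are the orders assumed by Kumano et al. (2024a), with larger constants. For the practical budget $\epsilon=\Theta(\sqrt d)$, the tolerable inner product rises to order $d/\sqrt N$ and no further.

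### 4.2 Learning from Perturbations with Random Labels

We next let $1/2\le\pi<1$. The proofs are in Appendix C.

For an integer $J\ge1$, let $N^*(\pi,J)$ be the least $N_0\ge1$ for which some student has the following guarantee. For all $d$ and $\epsilon$, every admissible dataset of size $N\ge N_0$, and every $z$ with $\kappa(z)<2J$, it outputs $\operatorname{sgn}f(z)$ with probability at least $3/4$. Put
$$\Lambda:=\frac{\pi}{1-\pi},\qquad M:=\sum_{j=0}^{J-1}\Lambda^{-j},\qquad \Psi:=\Lambda^JM^2 .$$

> **Theorem 4.3** (Sample complexity of learning from perturbations). There are absolute constants $c,C>0$ such that, for all $\pi\in[1/2,1)$ and $J\ge1$,
> $$c\,\Psi\le N^*(\pi,J)\le C\,\Psi .$$

Together with Theorem 4.1, this gives three regimes.

| Targets | $N^*(\pi,J)$ |
|---|---|
| Uniform, $\pi=1/2$ | $\Theta(J^2)$ |
| Biased, fixed $\pi\in(1/2,1)$ | $\Theta(\Lambda^J)$ |
| Flipped, $\pi=1$ | $\infty$ |

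The quadratic rate persists exactly as long as $\ln\Lambda=O(1/J)$. The lower bound comes from the following statement about test accuracy.

> **Theorem 4.4** (Indistinguishable distributions). Let $d\ge2$, $0<\delta<1$, and $\epsilon\ge(2J+1)\rho>0$. There are distributions $P_+,P_-$ on $\mathbb R^d\times\{\pm1\}$ such that the following hold for $N$ independent samples from $P_\sigma$, whenever
> $$N\ge\frac{16M}{\delta}\Big(d+4\ln\frac4\delta\Big),\qquad \rho^4\ge2d\ln\frac{4N^2}{\delta}.\tag{2}$$
>
> (a) With probability at least $1-\delta$, we have $p_{\max}\le5J^2\epsilon\rho$, and the teacher is linear, has accuracy one on $P_\sigma$, and assigns every adversarial sample its target.
>
> (b) For every student, there is a $\sigma$ for which its expected accuracy on $P_\sigma$ is at most $\frac12+2\delta+\sqrt{2N/\Psi}$.
>
> The attack may be defined arbitrarily when the sample is not admissible.

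**Origin of the Exponential Rate.** The class feature takes the strengths $\mu,3\mu,5\mu,\dots$. After the attack, a flipped sample from one distribution looks exactly like an unflipped sample of the next lower strength from the other. If each strength is $\Lambda$ times rarer than the previous one, the two events are equally likely. Only the rarest strength then reveals the teacher.

**Nearly Orthogonal Instances.** Fix $\pi>1/2$ and $\delta$. Take $J=\lfloor d^{1/8}\rfloor$, let $\rho$ be a large constant times $(dJ)^{1/4}$, and set $\epsilon=(2J+1)\rho$. The constructed inputs then have squared norm $(1/3+o(1))d$ with high probability, while the bound on $p_{\max}$ is $O(d^{15/16})$ and $\epsilon=o(\sqrt d)$. Still, no student exceeds accuracy $1/2+3\delta$ on both distributions for any $N$ between $C'd$ and $\exp(c'd^{1/8})$, where $c',C'>0$ depend on $\pi$ and $\delta$. This holds for $\pi=0.51$, for example.

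### 4.3 Learning from Other Perturbations

Kumano et al. (2024a, Appendix E) also consider two other attacks. The $L_0$ attack keeps the $k$ entries of $q$ with the largest magnitudes and renormalizes. The $L_\infty$ attack replaces $q$ by $\operatorname{sgn}(q)$. For these attacks, even uniform targets and exact orthogonality do not suffice. The proof is in Appendix D.

> **Theorem 4.5** (Sparse and $L_\infty$ perturbations on orthogonal data). Let $d\ge N$, let $\epsilon$ be arbitrary, and let the targets be uniform. The perturbations may be added to the natural samples or to any number of independent noise samples. There are mutually orthogonal $x_1,\dots,x_N$ of norm $\sqrt d$ such that every student, for some labeling, has expected accuracy on $\{(x_n,y_n)\}_{n=1}^N$ at most
>
> (a) $\frac12+\frac{k}{2d}+\frac1{2N}$ under the $L_0$ attack with $1\le k<d$;
>
> (b) $\frac12+\frac1N$ under the $L_\infty$ attack, if $N-1$ is a power of two.

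Corollary 4.5 of Kumano et al. (2024a) states that $L_2$ perturbations on noise teach a student the whole natural dataset. No analogue holds for the $L_\infty$ attack or for $k=o(d)$. Their analysis of sparse attacks assumes $k=\Theta(d)$, and (a) shows that extending it to a few pixels needs more than orthogonality.

## 5 Numerical Example

The planar core of Theorem 4.1 can be checked by hand. Take $\epsilon=125$. The table lists the samples with label $+1$, and their negatives carry label $-1$.

| Sample in $\mathcal D_+$ | Sample in $\mathcal D_-$ | Adversarial sample in both |
|---|---|---|
| $(0,75)$, repeated many times | $(0,-75)$, repeated many times | $(-100,0)$ |
| $(36,27)$ | $(36,-123)$ | $(-64,-48)$ |
| $(36,123)$ | $(36,-27)$ | $(-64,48)$ |

By Lemma 3.2(b), the teachers have normals $q_\pm=(4,\pm3)/5$ and margin $45$. The attack subtracts $(100,\pm75)$ from each listed sample and always fools the teacher. The two datasets label their most common input oppositely, and their adversarial versions coincide.

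## 6 Conclusion and Limitation

We determined when mislabeled adversarial examples carry enough information to recover a linear teacher's prediction. Without orthogonality, the worst-case sample complexity is quadratic in the interference only for nearly uniform targets. For flipped labels, recovery can be impossible on nearly orthogonal data.

These results concern worst-case data, binary labels, and teachers in the infinite-time limit. They do not say that the experiment fails on natural images. Our upper bounds use specially designed students, and we do not claim that gradient flow attains them. At $\pi=1/2$, the instances that prove the quadratic lower bound are not nearly orthogonal.

## A Proof of Lemma 3.2

**(a)** Take a unit vector $u$ and $r>0$ with $\langle u,s_n\rangle\ge r$ for all $n$. Let $U$ have rows $a_iu$, so that $\|U\|_F=1$. Write $\ell_n$ and $\ell_n'$ for the loss and its derivative at sample $n$. Along the flow,
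$$\|\dot W\|_F\ge\langle\dot W,U\rangle\ge\frac{\gamma r}{N}\sum_n|\ell_n'| .$$
While the average loss is at least $(\ln2)/N$, some $\ell_n$ is at least $(\ln2)/N$. For both losses, this gives $|\ell_n'|\ge1-e^{-\ell_n}\ge1-2^{-1/N}$. The loss decreases at rate $\|\dot W\|_F^2$ almost everywhere (Davis et al., 2020), so it falls below $(\ln2)/N$ in finite time.

Since $\phi(v)-\phi(-v)=(1+\gamma)v$,
$$f(z)-f(-z)=(1+\gamma)\Big\langle\sum_ia_iw_i,z\Big\rangle .$$
For an admissible dataset, the left side has the sign of $\langle q,z\rangle$. Hence $q$ is a positive multiple of $\sum_ia_iw_i$, which by (1) is a nonnegative combination of the $s_n$.

**Common step for (b) and (c).** In both cases $\langle s_n,s_k\rangle\ge0$. By (1), $a_i\langle w_i,s_n\rangle\ge0$, with strict inequality if $\lambda_n>0$. Let $c_i(y):=1$ if $a_iy>0$, and $c_i(y):=\gamma$ otherwise. Then
$$w_i=a_i\sum_n\lambda_nc_i(y_n)s_n,\qquad y_nf(x_n)=\sum_ia_ic_i(y_n)\langle w_i,s_n\rangle.\tag{A1}$$

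**(b)** By (A1), $\|W\|_F^2=\sum_n\lambda_ny_nf(x_n)=\sum_n\lambda_n$. Let $W^\circ$ have rows $Ka_iq$, where $K:=2/((1+\gamma)\rho)$. Since $\sum_ia_i^2c_i(y)=(1+\gamma)/2$,
$$\langle W,W^\circ\rangle=\frac1\rho\sum_n\lambda_n\langle q,s_n\rangle\ge\|W\|_F^2 .$$

Next, average the constraints $y_nf(x_n)\ge1$ over class $y$, using the convex weights that represent $\rho q$. By (A1), this gives $\rho\sum_ia_ic_i(y)\langle w_i,q\rangle\ge1$. Adding the two classes and using $c_i(1)+c_i(-1)=1+\gamma$, we get $\sum_ia_i\langle w_i,q\rangle\ge K$. Thus
$$\langle W,W^\circ\rangle\ge K^2=\|W^\circ\|_F^2 .$$
The two displays imply $\|W-W^\circ\|_F^2\le0$. Finally, $f(z;W^\circ)=\langle q,z\rangle/\rho$.

**(c)** By (A1), $y_nf(x_n)=\lambda_n\|x_n\|^2(1+\gamma^2)/2$. So every $\lambda_n$ is positive, every constraint is tight, and all $\lambda_n$ are equal. The rows with $a_i>0$ share one value $w_+$, and the others share one value $w_-$. As $\phi$ is strictly increasing, $f(z)$ has the sign of $\langle w_+-w_-,z\rangle$. By (A1), $w_+-w_-$ is a positive multiple of $\sum_ns_n$. ∎

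## B Proofs of Theorems in Section 4.1

Both $L_2$ lower bounds use one planar configuration. For $\epsilon>2\rho>0$ and $\sigma=\pm1$, define
$$\nu:=\sqrt{\epsilon(\epsilon-\rho)}\,e_1,\qquad \mu:=\sqrt{\epsilon\rho}\,e_2,\qquad q_\sigma:=\frac{\nu+\sigma\mu}{\epsilon},\qquad h_\sigma:=\rho q_\sigma-\sigma\mu .$$
The $q_\sigma$ are unit vectors. For an integer $j\ge0$ and $g\in\{0,h_+,h_-\}$, put
$$b_\sigma(j,g):=(2j+1)\sigma\mu+(-1)^jg .$$

> **Lemma B.1** (Planar configuration). Let $b=b_\sigma(j,g)$.
>
> (i) $b_\sigma(0,h_\sigma)=\rho q_\sigma$, and $\rho\le\langle q_\sigma,b\rangle\le(2j+3)\rho-2\rho^2/\epsilon$.
>
> (ii) $\|b\|\le(2j+2)\sqrt{\epsilon\rho}$, and $\langle b,b_\sigma(j',g')\rangle\ge\rho^2$ for all $j',g'$.
>
> (iii) $0<\langle\sigma\mu,b\rangle\le(2j+2)\epsilon\rho-\rho^2$, with equality on the right for $b_\sigma(0,h_{-\sigma})$.
>
> (iv) $\epsilon q_\sigma\pm b=\nu+2I\mu-(-1)^Ig$, where $I=\sigma(j+1)$ for the plus sign and $I=-\sigma j$ for the minus sign.

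*Proof.* Part (iv) follows from $\epsilon q_\sigma=\nu+\sigma\mu$. For the rest, the reflection $e_2\mapsto-e_2$ lets us take $\sigma=+1$. With $r^2:=\epsilon\rho-\rho^2$, direct calculation gives
$$\langle q_+,\mu\rangle=\rho,\qquad\langle q_+,h_+\rangle=0,\qquad\langle q_+,h_-\rangle=2\rho-2\rho^2/\epsilon,$$
$$\|h_\pm\|^2=r^2,\qquad\langle\mu,h_\pm\rangle=\mp r^2 .$$
These identities give (iii) and the norm bound in (ii). They also give (i), because $\langle q_+,g\rangle\in[0,2\rho)$ is subtracted only when $j\ge1$.

The vectors $q_+$ and $-h_+/r$ form an orthonormal basis of the plane. In this basis, the first coordinate of $b$ is at least $\rho$, and the second is at least $(2j+1)r-r\ge0$. This proves the rest of (ii). ∎

**Proof of Theorem 4.1.** Let $L:=\lceil d/\rho^2\rceil$. Choose four disjoint groups of $L$ indices, one for each pair $(y,g)\in\{\pm1\}\times\{h_+,h_-\}$. For $n$ in the group $G$ of $(y,g)$, set
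$$y_n:=y,\qquad g_n:=g,\qquad \xi_n:=\sqrt d\,\Big(e_{n+2}-\frac1L\sum_{k\in G}e_{k+2}\Big).$$
For every other $n$, fix any label $y_n$, and set $g_n:=0$ and $\xi_n:=\sqrt d\,e_{n+2}$. The inputs of $\mathcal D_\sigma$ are
$$x_n:=y_nb_\sigma(0,g_n)+\xi_n .$$
Part (c) holds because $4L\le\delta N$.

For $n\ne k$, the inner product $\langle y_n\xi_n,y_k\xi_k\rangle$ equals $-d/L\ge-\rho^2$ within a group and is zero otherwise. Also, $d-\rho^2\le\|\xi_n\|^2\le d$. Lemma B.1(ii) now gives (a), as well as $\langle s_n,s_k\rangle\ge0$.

The $\xi_n$ sum to zero in each group. Thus the mean of $s_n$ over the group of $(y,h_\sigma)$ is $\rho q_\sigma$, for both $y$. By Lemmas B.1(i) and 3.2(b), the teacher is $\langle q_\sigma,\cdot\rangle/\rho$. The attack fools it on every sample, since
$$\epsilon-\langle q_\sigma,s_n\rangle\ge\frac{(\epsilon-\rho)(\epsilon-2\rho)}{\epsilon}>0 .$$
This proves (b).

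For $z=\pm\mu+\xi$, we have $\langle q_\sigma,z\rangle=\pm\sigma\rho$. Lemma B.1(iii) gives $\max_n|\langle x_n,z\rangle|=2\epsilon\rho-\rho^2$. This proves (d).

Finally, Lemma B.1(iv) gives
$$x_n^{\rm adv}=x_n-\epsilon y_nq_\sigma=-y_n(\nu-g_n)+\xi_n .$$
Neither this vector nor its target $-y_n$ depends on $\sigma$, which proves (e). A student's two expected accuracies therefore sum to one. ∎

**Proof of Theorem 4.2.** Let $\theta:=\epsilon\langle q,z\rangle$, so that $A_n=\theta-\langle s_n,z\rangle$. Both sides of the claim are odd in $z$, so assume $\theta>0$. Since $\rho q\in\operatorname{conv}\{s_n\}$, some $n$ satisfies $\langle s_n,z\rangle\le\rho\theta/\epsilon$. Hence $\max_nA_n\ge(1-\rho/\epsilon)\theta$. Also, $\min_nA_n\ge(1-\kappa(z))\theta$. The sum of these bounds is positive. ∎

## C Proofs of Theorems in Section 4.2

### C.1 Lower Bound

> **Lemma C.1** (Tapered geometric weights). There is a probability vector $(\omega_0,\dots,\omega_{J-1})$ with $\omega_0\ge1/M$ such that, with $\omega_J:=0$,
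> $$H^2:=2\sum_{j=1}^J\Big(\sqrt{(1-\pi)\omega_{j-1}}-\sqrt{\pi\omega_j}\Big)^2\le\frac6\Psi .$$

*Proof.* Put $T_j:=\sum_{k=j}^{J-1}\Lambda^k$ and $\omega_j:=\Lambda^{-j}T_j^2/Z$, where $Z$ normalizes. Since $T_j\le T_0$, we have $Z\le MT_0^2$, and so $\omega_0\ge1/M$.

The terms $\Lambda^k$ are nondecreasing, so $T_j\ge(1-j/J)T_0$. Chebyshev's sum inequality then gives
$$Z\ge T_0^2\sum_{j<J}\Lambda^{-j}(1-j/J)^2\ge MT_0^2/3 .$$

Since $\pi=(1-\pi)\Lambda$ and $T_{j-1}-T_j=\Lambda^{j-1}$, the $j$-th square in $H^2$ equals $(1-\pi)\Lambda^{j-1}/Z$. Therefore
$$H^2=\frac{2(1-\pi)T_0}{Z}\le\frac{6(1-\pi)}{MT_0}.$$
The claim follows from $T_0=\Lambda^{J-1}M$ and $1-\pi\le1/\Lambda$. ∎

**Proof of Theorem 4.4.** To sample from $P_\sigma$, draw the following independently:

- a uniform label $y$;
- an index $j\sim\omega$;
- a vector $g$, equal to $0$ with probability $1-\delta$ and to each of $h_\pm$ with probability $\delta/2$;
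- noise $\xi$, uniform on $\{0\}^2\times[-1,1]^{d-2}$.

Set $x:=y\,b_\sigma(j,g)+\xi$. Draw $N$ training samples, and one test input $z$ conditioned on $g=0$. The law of $z$ does not depend on $\sigma$, and its label is $\sigma\operatorname{sgn}\langle\mu,z\rangle$.

*The teacher.* Let $E$ be the event that both of the following hold.

1. Any two of the $N+1$ noise vectors have inner product less than $\rho^2$ in absolute value.
2. For each $y$, the origin is in the convex hull of the training noises $\xi_n$ with $(y_n,j_n,g_n)=(y,0,h_\sigma)$.

By Hoeffding's inequality and (2), the first condition fails with probability at most $2N^2e^{-\rho^4/(2d)}\le\delta/2$.

For the second, we use the theorem of Wendel (1962). It states that $L\ge1$ independent points from an origin-symmetric density on $\mathbb R^D$ have a convex hull missing the origin with probability $\mathbb P[\mathrm{Bin}(L-1,\frac12)\le D-1]$. This is at most $\mathbb P[\mathrm{Bin}(L,\frac12)\le D]$, a bound that also holds when $L=0$ or $D=0$.

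Here $D=d-2$ and $L\sim\mathrm{Bin}(N,\delta\omega_0/4)$. So each class fails with probability at most $\mathbb P[\mathrm{Bin}(N,\delta\omega_0/8)\le d]$. By (2), the mean of this binomial is at least $2d+8\ln(4/\delta)$, and Chernoff's inequality bounds the probability by $\delta/4$. Hence $\mathbb P[E]\ge1-\delta$.

On $E$, Lemma B.1(i) and (ii) verify the hypotheses of Lemma 3.2(b), so the teacher is $\langle q_\sigma,\cdot\rangle/\rho$. Every point in the support of $P_\sigma$ satisfies $\rho\le y\langle q_\sigma,x\rangle<(2J+1)\rho\le\epsilon$. Also, $p_{\max}\le4J^2\epsilon\rho+\rho^2$. This proves (a).

If $j$ is the index of $z$, then on $E$, Lemma B.1(iii) further gives
$$\kappa(z)<\frac{(2j+1)(2J\epsilon\rho-\rho^2)+\rho^2}{(2j+1)\epsilon\rho}\le2J .\tag{A2}$$

*The student's observations.* Define the *ideal* adversarial dataset by using $q_\sigma$ in the attack, whether or not $E$ occurs. On $E$, it equals the actual one. By Lemma B.1(iv), an ideal sample with target $t$ is
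$$t\big(\nu+2I\mu-(-1)^Ig\big)+\xi ,$$
where $I=-\sigma j$ if the label was flipped, and $I=\sigma(j+1)$ otherwise.

Because $y$ is uniform, the variables $t,g,\xi,I$ are independent. Only the law of $I$ depends on $\sigma$:
$$\mathbb P[I=-\sigma j]=\pi\omega_j\quad(0\le j\le J),\qquad \mathbb P[I=\sigma j]=(1-\pi)\omega_{j-1}\quad(1\le j\le J).$$
The squared Hellinger distance between these two laws is the quantity $H^2$ of Lemma C.1. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation (Tsybakov, 2009, Section 2.4). The two ideal datasets are therefore within total variation $\sqrt{6N/\Psi}$.

Let $\alpha_\sigma$ be the probability that the student labels $z$ correctly when given the ideal dataset. The correct labels for the two values of $\sigma$ are opposite, so
$$\alpha_++\alpha_-\le1+\sqrt{6N/\Psi}.\tag{A3}$$
The actual expected accuracy on $P_\sigma$ is at most $\alpha_\sigma+\mathbb P[E^c]+\mathbb P[g\ne0]\le\alpha_\sigma+2\delta$. With (A3), this proves (b). ∎

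**Proof of the lower bound in Theorem 4.3.** Since $N^*\ge1$, we may assume that $\Psi$ exceeds a large absolute constant. Take $d=2$, $\delta=1/10$, and $N=\lfloor\Psi/100\rfloor$. The first condition in (2) holds because $M\le\sqrt\Psi$. Choose $\rho$ to satisfy the second, and set $\epsilon=(2J+1)\rho$.

Suppose that $N^*\le N$. The event $E$ does not involve the random flips. On $E$, the dataset is admissible and (A2) holds, so the student's guarantee applies. This gives $\alpha_\sigma\ge\frac34\cdot\frac9{10}$ for both $\sigma$. Then (A3) reads $1.35\le1+\sqrt{0.06}$, which is false. ∎

### C.2 Upper Bound

Let $A_n:=t_n\langle x_n^{\rm adv},z\rangle$ and $\theta^*:=\epsilon\langle q,z\rangle$. Then
$$A_n=\theta^*+t_ny_n\langle s_n,z\rangle ,$$
and the student must find the sign of $\theta^*$. Put $F(u):=(1+u/M^2)^{1/3}$. Call a number $\theta$ *plausible* if it satisfies both of the following conditions.

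**(P1)** $|A_n-\theta|<2J|\theta|$ for all $n$.

**(P2)** For every $r>0$, the counts $\#\{n:A_n\ge\theta+r\}$ and $\#\{n:A_n\le\theta-r\}$, named $U$ and $V$ in either order, satisfy
$$F(U)\le\Lambda^{1/3}\big(F(V)+18/M\big).$$

The student outputs $+1$ if some positive number is plausible, and $-1$ otherwise. The next two lemmas show that it succeeds with probability at least $3/4$ whenever $N\ge2\cdot55^3\,\Psi$. This completes the proof of Theorem 4.3.

> **Lemma C.2** (The true value is plausible). If $\kappa(z)<2J$, then $\theta^*$ is plausible with probability at least $3/4$.

*Proof.* Condition (P1) restates $\kappa(z)<2J$. For (P2), order the indices with $\langle s_n,z\rangle\ne0$ by decreasing $|\langle s_n,z\rangle|$. This order is deterministic. For each $r$, the indices with $|A_n-\theta^*|\ge r$ form an initial segment.

Fix one side of $\theta^*$. The ordered $A_n$ fall on it independently, each with probability at least $p:=1-\pi$. We may therefore couple the number among the first $k$ that do so to be at least $S_k$ for all $k$, where $S_k$ is the $k$-th partial sum of independent Bernoulli$(p)$ variables.

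For an integer $i\ge0$, consider the $k$ with $2^i\le1+pk/M^2<2^{i+1}$. In this range, $\operatorname{Var}S_k\le2^{i+1}M^2$. By Kolmogorov's maximal inequality, the probability that $pk-S_k>9MF(pk)^2$ for some such $k$ is at most
$$\frac{2^{i+1}M^2}{81M^2\,2^{4i/3}}=\frac{2}{81}\,2^{-i/3}.$$
These bounds sum to less than $1/8$. Taking both sides, with probability at least $3/4$ we have
$$pk-V\le9MF(pk)^2,\qquad k=U+V,\tag{A4}$$
for all $r$ and both orders of $U,V$.

Assume (A4), and put $u:=U/\Lambda$. We claim that $F(u)\le F(V)+18/M$. This is clear if $u\le V$. Otherwise, $pk=(\Lambda u+V)/(1+\Lambda)\le u$ and $pk-V=\pi(u-V)$. Since $\pi\ge1/2$, (A4) gives
$$F(u)^2\big(F(u)-F(V)\big)\le F(u)^3-F(V)^3=\frac{u-V}{M^2}\le\frac{18}{M}F(u)^2 ,$$
which proves the claim. Finally, $F(U)\le\Lambda^{1/3}F(u)$, so (P2) holds. ∎

> **Lemma C.3** (Plausible values share a sign). If $\theta>0>\theta'$ are both plausible, then $N<2\cdot55^3\,\Psi$.

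*Proof.* Let $\bar\theta:=(\theta+\theta')/2$ and $\Delta:=\theta-\theta'$. Define
$$G_j^+:=\#\{n:A_n\ge\bar\theta+j\Delta\},\qquad G_j^-:=\#\{n:A_n\le\bar\theta-j\Delta\},$$
and $G_j:=\max(G_j^+,G_j^-)$. Clearly $G_0\ge N/2$. Averaging (P1) for $\theta$ and $\theta'$ gives $|A_n-\bar\theta|<J\Delta$, so $G_J=0$.

Take $r=(j+\frac12)\Delta$ in (P2). At $\theta$, it compares $G_j^-$ with $G_{j+1}^+$. At $\theta'$, it compares $G_j^+$ with $G_{j+1}^-$. Hence
$$F(G_j)\le\Lambda^{1/3}\big(F(G_{j+1})+18/M\big).$$
We iterate from $F(G_J)=1$ and use $\sum_{j<J}\Lambda^{-j/3}\le\sum_{j<J}\Lambda^{-\lfloor j/3\rfloor}\le3M$. This gives
$$F(G_0)\le\Lambda^{J/3}\Big(1+\frac{18}{M}\sum_{j<J}\Lambda^{-j/3}\Big)\le55\,\Lambda^{J/3}.$$
Cubing yields $N/2\le G_0<55^3\Lambda^JM^2$. ∎

## D Proof of Theorem in Section 4.3

By Lemma 3.2(c), the teacher's normal for a labeling $y$ is proportional to $v(y):=\sum_ny_nx_n$. We choose the inputs so that several labelings give the same perturbation direction. The targets are uniform and the inputs are shared, so the student's observations then have the same law under all these labelings.

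Start with any orthogonal inputs of norm $\sqrt d$. Then $\langle v(y),v(y')\rangle=d\langle y,y'\rangle$. By applying an orthogonal map to the inputs, we can move any family of vectors $v(y)$ to any other family with the same Gram matrix.

**(a)** Let $L:=\lfloor Nk/d\rfloor+1\le N$. Take two labelings $y,y'$ that agree on exactly $L$ indices.

Let $A$ be constant on the first $k$ coordinates and zero elsewhere, with $\|A\|^2=Ld$. Let $B$ be constant on the other $d-k$ coordinates and zero elsewhere, with $\|B\|^2=(N-L)d$. The Gram matrices match, so we may arrange that $v(y)=A+B$ and $v(y')=A-B$.

Since $Ld>Nk$, we have $Ld/k>(N-L)d/(d-k)$. Both attacks therefore select the first $k$ coordinates and use the direction $A/\|A\|$. Averaged over the two labelings, the expected accuracy is at most
$$\frac{L+(N-L)/2}{N}\le\frac12+\frac k{2d}+\frac1{2N}.$$

**(b)** Let $L:=N-1$. For $i=1,\dots,L$, let $y^{(i)}$ be the $i$-th row of the Sylvester–Hadamard matrix of order $L$, followed by $+1$. Then $\langle y^{(i)},y^{(i')}\rangle=1+L\,\mathbb 1[i=i']$.

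Let $\tau>0$ solve $2\tau\sqrt{Ld}+\tau^2d=d$. The Gram matrices again match, so we may arrange that
$$v(y^{(i)})=\sqrt{Ld}\,e_i+\tau\mathbf 1 .$$
All entries are positive, so all $L$ attacks use the direction $\mathbf 1$. Every sample except the first and the last has label $+1$ in exactly half of the labelings. Averaged over the labelings, the expected accuracy is at most
$$\frac{2+(N-2)/2}{N}=\frac12+\frac1N .\qquad∎$$
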